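\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\term}[1]{\textit{#1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vone}{\boldsymbol{1}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\tr}{^{\mathsf{T}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Fastest cyclic peeling schedules for MET ensembles near threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The peeling decoder for a multi-edge type (MET) LDPC ensemble may serve its
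  edge types in any order, and Hinton and Wilson observed that this freedom
  does not affect the erasure threshold.  We ask how much it can affect speed.
  We consider cyclic schedules, which serve each edge type once per sweep in a
  fixed order, and count sweeps in the large block length limit as the erasure
  probability approaches a simple (interior, nondegenerate) critical point.  We
  characterize the supremum of the speedup over flooding when edge types may be
  subdivided without changing density evolution.  It is at least $6$ for every
  such ensemble, and no larger constant holds for all of them; layered
  schedules give at most $2$.  For protographs the supremum is given by a
  linear program, and for regular ensembles by a closed form, equal to $60/7$
  for degrees $(3,6)$.  For regular ensembles whose variable degree divides the
  check degree, the best schedules with $n$ phases per sweep fall short of it by
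  $\Theta(1/\log n)$.
\end{abstract}

\section{Introduction}
On the binary erasure channel (BEC), a low-density parity-check (LDPC) code can
be decoded by repeatedly solving a check with one unknown bit.  This is the
\term{peeling decoder} of Luby \textit{et al}.~\cite{Luby1997}.  In a
multi-edge type (MET) ensemble~\cite{RU2008} the solvable checks come in several
types, so the decoder needs a \term{schedule}.  Hinton and Wilson~\cite{HW2009}
solved the mean evolution for an arbitrary schedule and noted that all
reasonable schedules recover the same bits.

The schedule does affect how often the decoder must pass through the graph.
Layered and shuffled decoding~\cite{Hocevar2004,ZF2005} need about half as many
passes as flooding.  Sharon, Litsyn and Goldberger~\cite{SLG2007} explain this
through the growth of the computation tree, and the order of the layers is
optimized in~\cite{Chang2023}.  The closest work to ours is by Sharon, Presman
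and Litsyn~\cite{SPL2009}, who design more general serial schedules together
with lifted graphs that support them.  They report speedups of up to $6$ on
regular examples, and we take from them the idea of designing the graph for the
schedule.  For flooding, Jiang, Mitzenmacher and Thaler~\cite{JMT2013} show that
hypergraph peeling at distance $\delta$ from threshold spends
$\Theta(\delta^{-1/2})$ rounds in the bottleneck.  We know of no earlier
determination of the best speedup through this bottleneck.

In this paper we determine it for \term{cyclic} schedules, which serve every
edge type once per sweep in a fixed order, on ensembles with a simple critical
point.  The block length goes to infinity first, and then the erasure
probability goes to threshold.  In this limit the speedup is the reciprocal of
the probability that the two ends of a random three-edge path are served out of
order.  We show that subdividing the edge types can repair almost every such
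path, except those on which all three edges are out of order.  Consequently
every such ensemble admits speedups arbitrarily close to $3!=6$, and the exact
supremum can be computed for regular and protograph ensembles.  For degrees
$(3,6)$ it is $60/7$.

Section~\ref{sec:background} fixes notation and states our assumptions on the
critical point.  Section~\ref{sec:cyclic} counts the sweeps of a given schedule,
and Section~\ref{sec:solution} optimizes this count.
Section~\ref{sec:discussion} determines how many phases a nearly optimal sweep
needs in the regular case with divisible degrees, and discusses the scope of the
results.

\section{Background}
\label{sec:background}

\subsection{Multi-edge type ensembles}
We follow the notation of~\cite{HW2009}, with one erasure channel besides the
punctured channel.  An ensemble of transmitted length $N$ is given by
polynomials $\nu(\epsilon,\vx)$ and $\mu(\vx)$ with nonnegative rational
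coefficients and one variable $x_i$ per edge type.  A term $c\,\vx^{\vd}$ of
$\mu$ stands for $cN$ check nodes with $d_i$ sockets of type $i$.  A term
$c\,\epsilon\,\vx^{\vd}$ of $\nu$ stands for $cN$ transmitted variable nodes,
and the factor $\epsilon$ is omitted for punctured nodes.  No node has degree
zero.  There are $D_iN>0$ sockets of type $i$ on each side, where
$D_i=\nu_{x_i}(1,\vone)=\mu_{x_i}(\vone)$, and they are matched uniformly at
random.  Define $\lambda_i=\nu_{x_i}/D_i$, $\rho_i=\mu_{x_i}/D_i$ and the
density evolution map
\begin{align*}
  \vf(\epsilon,\vx)=\vone-\vrho\bigl(\vone-\vlambda(\epsilon,\vx)\bigr).
\end{align*}
It sends the unit cube into itself and is nondecreasing in every argument.
Inequalities between vectors, including strict ones, hold in every coordinate.

The \term{$(l,r)$-regular} ensemble has $\nu=\epsilon x^l$ and $\mu=(l/r)x^r$.
In a \term{protograph} ensemble, each edge type occupies exactly one socket of
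one variable node type and one socket of one check node type.

\subsection{Peeling decoder}
The decoder first removes the received variable nodes and their edges.  It may
then use any check node of degree one to recover and remove the attached
variable node.  In~\cite{HW2009} the mean state is described by a point $\vx$,
initially $\vone$, at which the fraction of degree-1 check nodes of type $i$ is
\begin{align*}
  \nu_{x_i}(\epsilon,\vx)\bigl[x_i-f_i(\epsilon,\vx)\bigr].
\end{align*}
Serving type $i$ decreases $x_i$.  Progress is therefore slow near a fixed point
of $\vf$.

We call $(\epsilon^*,\vx^*)$, with all coordinates in $(0,1)$, a \term{simple
critical point} if the following hold.  Derivatives are evaluated at this point.
\begin{itemize}
\item[C1.] The iterates of $\vf(\epsilon^*,\cdot)$ converge to $\vx^*$ when
  started at $\vone$, and to zero when started at any $\vx<\vx^*$.
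\item[C2.] The Jacobian $J=\vf_{\vx}$ is irreducible with spectral radius~$1$.
  Let $\vu,\vv>0$ be its left and right Perron vectors, with $\vu\tr\vv=1$.
\item[C3.] Both $\alpha=\vu\tr\vf_\epsilon$ and
  $\beta=-\frac12\vu\tr\vf_{\vx\vx}[\vv,\vv]$ are positive.
\end{itemize}
These conditions say that the threshold is set by a single nondegenerate
tangency.  They exclude, for instance, thresholds set by the stability
condition.

Every regular ensemble with $3\le l<r$ qualifies.  For $x\in(0,1]$ we have
$f(\epsilon,x)<x$ exactly when
\begin{align*}
  \epsilon<H(x)=x^{1-l}\bigl[1-(1-x)^{1/(r-1)}\bigr].
\end{align*}
The bracket is a power series with positive coefficients, so $H(e^y)$ has
positive second derivative.  Also $H(0+)=\infty$, $H(1)=1$ and $H'(1-)=\infty$.
Hence $H$ has a unique, nondegenerate minimum $\epsilon^*=H(x^*)<1$, which gives
C1.  Differentiating $f(H(x),x)=x$ once and twice at $x^*$ gives C2 and C3.

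\section{Cyclic schedules for MET ensembles}
\label{sec:cyclic}
A \term{cyclic schedule} assigns an integer \term{slot} $t_i$ to each edge type.
A \term{sweep} consists of one \term{phase} for each slot, in increasing order.
At the start of a phase, the decoder lists the degree-1 check nodes whose
remaining edge belongs to that slot.  It then removes the attached variable
nodes.  Sweeps are repeated with the same slots.  \term{Flooding} is the
schedule with a single slot.

For two vectors $\vx',\vx$, let $[\vx',\vx]_i$ be the vector whose $j$th entry
is $x'_j$ if $t_j<t_i$ and $x_j$ otherwise.  Starting from $\vx^{(0)}=\vone$,
define slot by slot
\begin{align}
  \label{eqn:sweep}
  x_i^{(k+1)}=f_i\bigl(\epsilon,[\vx^{(k+1)},\vx^{(k)}]_i\bigr).
\end{align}
This describes a staircase path in the $\vx$-space of~\cite{HW2009}.

\begin{lemma}
  For fixed $k$, the number of variable nodes remaining after $k$ sweeps,
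  divided by $N$, converges in probability to $\nu(\epsilon,\vx^{(k)})$.
\end{lemma}
\begin{IEEEproof}
  This is the usual equivalence with message passing.  In a phase of its slot,
  mark an edge $e$ of a check node $c$ if, at the start of the phase, the
  variable node of each other edge $e'$ of $c$ is received or has a marked edge
  other than $e'$.  We claim that after each phase the removed variable nodes
  are those that are received or have a marked edge.

  Argue by induction on phases.  If $e$ becomes marked, all other edges of $c$
  were already gone, so the variable node of $e$ is removed by the end of the
  phase.  Conversely, suppose a variable node is removed through $e$.  At the
  start of the phase it was erased and had no marked edge, so no other edge of
  $c$ was marked.  The variable nodes of these other edges had been removed, so
  each was received or had a different marked edge.  Thus $e$ becomes marked.

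  On the computation tree, the probabilities of being unmarked obey
  \eqref{eqn:sweep}.  The marks at a node after $k$ sweeps depend on a bounded
  neighborhood.  The fraction of nodes with any such local property converges in
  probability to its value on the tree~\cite{RU2008}.
\end{IEEEproof}

Fix a target $0<\kappa<\nu(\epsilon^*,\vx^*)$, and let $S(\epsilon)$ be the
least $k$ with $\nu(\epsilon,\vx^{(k)})\le\kappa$.  Define the \term{delay} of
the schedule as
\begin{align}
  \label{eqn:delay}
  \tau=\sum_{i,k\,:\,t_i\ge t_k}u_kJ_{ki}v_i .
\end{align}
Flooding has $\tau=1$.  The delay is always positive, since $J$ is irreducible
and slots cannot increase all the way around a cycle.  The following result is
derived in the Appendix.

\begin{theorem}
  \label{thm:sweeps}
  For an ensemble with a simple critical point and any cyclic schedule,
  \begin{align*}
    \lim_{\epsilon\uparrow\epsilon^*}\sqrt{\epsilon^*-\epsilon}\;S(\epsilon)
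      =\frac{\pi\tau}{\sqrt{\alpha\beta}} .
  \end{align*}
  In particular, the limiting speedup over flooding is $1/\tau$.
\end{theorem}

To optimize the delay we separate the variable and check node contributions to
$J$.  Let $D=\operatorname{diag}(D_i)$, and introduce the symmetric nonnegative
Hessians
\begin{align*}
  A&=\nu_{\vx\vx}(\epsilon^*,\vx^*), &
  B&=\mu_{\vx\vx}\bigl(\vone-\vlambda(\epsilon^*,\vx^*)\bigr).
\end{align*}
Then $J=D^{-1}BD^{-1}A$, so $(A\vv)\tr J=(J\vv)\tr A=(A\vv)\tr$.  Thus $A\vv$ is
a left Perron vector.  Rescaling $\vv$ does not change $\tau$ or $\alpha\beta$,
so we may take $\vu=A\vv$.  With $\vw=D^{-1}\vu$ we then have
\begin{align}
  \label{eqn:vw}
  A\vv&=D\vw, & B\vw&=D\vv, & \vv\tr A\vv&=1 .
\end{align}
Define the \term{critical path} to be the random triple of edge types with
\begin{align}
  \label{eqn:path}
  \Prob(X=i,Y=j,Z=k)=\frac{v_iA_{ij}B_{jk}w_k}{D_j}.
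\end{align}
Here $X$ and $Y$ meet at a variable node, and $Y$ and $Z$ meet at a check node.
Informally, a bit is recovered through $X$, its edge $Y$ is deleted, and this
leaves $Z$ as the only edge of a check node.

By \eqref{eqn:vw}, the pairs $(X,Y)$ and $(Y,Z)$ have the symmetric laws
$v_iA_{ij}v_j$ and $w_jB_{jk}w_k$.  The pair $(X,Z)$ has law $u_kJ_{ki}v_i$, so
\begin{align}
  \label{eqn:late}
  \tau=\Prob(t_X\ge t_Z).
\end{align}
The symmetry gives an exact form of the familiar factor of two.

\begin{corollary}
  At a simple critical point, a cyclic schedule in which the edges of each check
  node share a slot (layered decoding) has
  $\tau=\frac12+\frac12\Prob(t_X=t_Y)$.  If instead the edges of each variable
  node share a slot (shuffled decoding), then
  $\tau=\frac12+\frac12\Prob(t_Y=t_Z)$.  In both cases the limiting speedup is
  at most $2$ and does not depend on the order of the slots.
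\end{corollary}
\begin{IEEEproof}
  In the first case $t_Z=t_Y$ and $(X,Y)$ is exchangeable.  In the second,
  $t_X=t_Y$ and $(Y,Z)$ is exchangeable.
\end{IEEEproof}

\subsection{Refinements}
More edge types allow more schedules.  We call $(\tilde\nu,\tilde\mu)$ a
\term{refinement} of $(\nu,\mu)$ if there is a map $\phi$ from the new edge
types onto the old ones such that substituting $\tilde x_k=x_{\phi(k)}$ gives
\begin{align}
  \label{eqn:refine}
  \tilde\nu&=\nu, & \tilde\mu&=\mu, &
  \tilde\lambda_k&=\lambda_{\phi(k)}, & \tilde\rho_k&=\rho_{\phi(k)}
\end{align}
identically in $\epsilon$ and $\vx$.  A refinement has the same degree
distribution, design rate and flooding trajectory as the original.  For example,
the refinements of the $(l,r)$-regular ensemble are exactly the unpunctured MET
ensembles with these node degrees.

Set $\tilde\vx^*=\vx^*\circ\phi$, $\tilde\vv=\vv\circ\phi$ and
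$\tilde\vw=\vw\circ\phi$.  Differentiating \eqref{eqn:refine} shows that these
vectors satisfy \eqref{eqn:vw} for the refinement.  So \eqref{eqn:path} and
\eqref{eqn:late} define a critical path and a delay for every refinement.

A refinement is \term{connected} if its Jacobian at
$(\epsilon^*,\tilde\vx^*)$ is irreducible.  This point is then a simple critical
point with the same $\alpha$ and $\beta$.  Indeed, C1 follows by monotonicity,
because any $\tilde\vx<\tilde\vx^*$ is bounded above by $\vx\circ\phi$ for some
$\vx<\vx^*$.  C2 holds because $\tilde\vv$ is a positive eigenvector with
eigenvalue $1$.  Finally, the entries of $\tilde\vu=\tilde D\tilde\vw$ over
$\phi^{-1}(i)$ sum to $u_i$, which preserves $\alpha$ and $\beta$.

Define the \term{optimal delay} $\tau^*$ as the infimum of $\tau$ over all
connected refinements and their cyclic schedules.  By Theorem~\ref{thm:sweeps},
$1/\tau^*$ is the supremum of their limiting speedups over flooding on the
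original ensemble.

\section{Solution for the optimal delay}
\label{sec:solution}
Throughout this section the original ensemble has a simple critical point.  From
\eqref{eqn:late}, every schedule satisfies
\begin{align}
  \label{eqn:lower}
  \tau\ge\Prob(t_X\ge t_Y\ge t_Z).
\end{align}
The right side depends only on the order of the edges at each individual node.
The main step is to show that this is the only obstruction, even when the orders
at variable nodes and at check nodes are prescribed separately.

We place the check nodes on levels that run at geometrically different speeds.
Successive edges of a variable node go to faster and faster levels.  While a
slow check node pauses between two of its edges, its faster neighbors have time
to act on what it has just recovered and to reply.

\begin{lemma}
  \label{lem:lift}
  Suppose the edge types of a refinement, not necessarily connected, carry
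  labels $p_i,q_i\in\{0,\dots,Q\}$, and let $(X,Y,Z)$ be its critical path.  For
  each integer $L\ge2$ there is a connected refinement with a cyclic schedule of
  at most $(Q+2)^L$ slots and delay
  \begin{align*}
    \tau\le\Prob(p_X\ge p_Y,\;q_Y\ge q_Z)+\frac{Q+5}{L}.
  \end{align*}
\end{lemma}
\begin{IEEEproof}
  Let $R=Q+2$.  An \term{address} is a pair $(m,t)$ with $0\le m<L$ and
  $0\le t<R^L$, with arithmetic modulo $L$ and $R^L$.  Divide the nodes of each
  type equally among the addresses.  Split edge type $i$ into types $(i,m,t)$,
  where an edge of type $(i,m,t)$ has slot $t$ and joins
  \begin{align*}
    &\text{a variable node at address }(m+p_i,\;t+R^m)\\
    &\text{to a check node at address }(m,\;t-q_iR^m).
  \end{align*}
  For fixed $i$ both expressions are bijections of the address set.  They
  therefore determine the new type of every socket, and the result is a
  refinement.

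  By \eqref{eqn:path}, its critical path is obtained by drawing an old critical
  path $(i,j,k)$ and an independent uniform $(m,t)$.  The three new types are
  \begin{gather*}
    (i,\,m',\,t+R^m-R^{m'}),\qquad (j,m,t),\\
    (k,\,m,\,t+(q_k-q_j)R^m),
  \end{gather*}
  where $m'=m+p_j-p_i$.  The level $m'$ needs reduction modulo $L$ with
  probability at most $Q/L$.  Both $m$ and the reduced $m'$ are uniform, so one
  of the slots needs reduction with probability at most
  \begin{align*}
    \frac{\Ex\bigl[R^m+R^{m'}+QR^m\bigr]}{R^L}
      \le\frac{Q+2}{L(R-1)}\le\frac2L .
  \end{align*}
  If nothing needs reduction, the third slot minus the first is
  \begin{align*}
    R^m\bigl(q_k-q_j-1+R^{\,p_j-p_i}\bigr).
  \end{align*}
  This is positive if $q_k>q_j$.  It is also positive if $p_j>p_i$, because
  $R>Q+1$.  The delay is therefore at most
  $\Prob(p_X\ge p_Y,\,q_Y\ge q_Z)+(Q+2)/L$.

  It remains to make the refinement connected.  Let $\phi$ map its types to
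  those of the original ensemble.  Add a copy of each original edge type, in
  slot $0$, and in both polynomials replace each variable $x_k$ by
  $(1-1/L)x_k+x_{\phi(k)}/L$.  This is again a refinement.  In
  \eqref{eqn:path}, each triple without an added type keeps a fraction
  $(1-1/L)^3$ of its probability, so the delay grows by at most $3/L$.

  A triple of added types has $L^{-3}$ times its probability in the original
  ensemble, so the added types communicate by C2.  Every other type begins a
  triple of positive probability whose remaining two types are added ones, and
  also ends such a triple.  Hence the Jacobian is irreducible.
\end{IEEEproof}

\begin{theorem}
  \label{thm:six}
  For every ensemble with a simple critical point,
  \begin{align*}
    \tau^*=\inf\Prob(t_X\ge t_Y\ge t_Z)\le\frac16 ,
  \end{align*}
  where the infimum is over all refinements and slot assignments.
\end{theorem}
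\begin{IEEEproof}
  The equality follows from \eqref{eqn:lower} and Lemma~\ref{lem:lift} with
  $p_i=q_i=t_i-\min_jt_j$ and $L\to\infty$.  For the inequality, replace each
  $x_i$ by the average of $Q+1$ new variables, with slots $0,\dots,Q$.  By
  \eqref{eqn:path}, the slots $t_X,t_Y,t_Z$ are then independent and uniform.
  They are nonincreasing with probability $\binom{Q+3}{3}/(Q+1)^3$, which tends
  to $1/6$.
\end{IEEEproof}

For regular ensembles the infimum can be evaluated.

\begin{theorem}
  \label{thm:regular}
  Let $3\le l<r$ and $g=\gcd(l,r)$.  The optimal delay of the $(l,r)$-regular
  ensemble is
  \begin{align}
    \label{eqn:regular}
    \tau_{l,r}=\frac16-\frac{l+r+1}{12\,lr}
      -\frac{g^2-1}{12\,lr(l-1)(r-1)} .
  \end{align}
  In particular, the constant $1/6$ in Theorem~\ref{thm:six} cannot be lowered.
\end{theorem}
\begin{IEEEproof}
  Take any refinement and schedule.  A \term{path} in a Tanner graph is a triple
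  of edges $(e,e',e'')$ in which $e\ne e'$ share a variable node and $e'\ne e''$
  share a check node.  Call it \term{late} if $t(e)\ge t(e'')$.  The vectors
  $\tilde\vx^*,\tilde\vv,\tilde\vw$ are constant, so \eqref{eqn:path} is
  proportional to the expected number of paths with types $(i,j,k)$.  Thus
  $\tau$ is the expected fraction of late paths, and it suffices to bound this
  fraction in each graph.

  Fix a total order $\prec$ on the edges along which slots are nondecreasing.
  Let $p(e)$ and $q(e)$ count the edges preceding $e$ at its variable node and
  at its check node, respectively.  For a uniformly random edge, $p$ is uniform
  on $\{0,\dots,l-1\}$ and $q$ is uniform on $\{0,\dots,r-1\}$.  Call a path
  \term{descending} if $e\succ e'\succ e''$.  Descending paths are late, and
  their fraction is
  \begin{align}
    \label{eqn:descending}
    \frac{\Ex[(l-1-p)q]}{(l-1)(r-1)}=\frac12-\frac{\Ex[pq]}{(l-1)(r-1)} .
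  \end{align}
  By the rearrangement inequality,
  \begin{align}
    \Ex[pq]&\le\int_0^1\lfloor ly\rfloor\lfloor ry\rfloor\,\mathrm{d}y
      \label{eqn:rearrange}\\
    &=\frac{(l-1)(r-1)}4
      +\frac1{12}\Bigl(lr-\frac lr-\frac rl+\frac{g^2}{lr}\Bigr).\notag
  \end{align}
  To evaluate the integral, put $\psi(y)=y-\lfloor y\rfloor-\frac12$, write
  $\lfloor ly\rfloor=\frac{l-1}2+l\psi(y)-\psi(ly)$, and use Franel's identity
  $\int_0^1\psi(ay)\psi(by)\,\mathrm{d}y=\gcd(a,b)^2/(12ab)$.  Substituting in
  \eqref{eqn:descending} gives $\tau\ge\tau_{l,r}$.

  For the reverse inequality, take the protograph with $r$ variable node types,
  $l$ check node types and edge types $s=0,\dots,lr-1$.  Type $s$ joins variable
  node type $s\bmod r$ to check node type $s\bmod l$.  Label it with
  $p_s=\lfloor s/r\rfloor$ and $q_s=\lfloor s/l\rfloor$.  The $p$ labels at each
  variable node are $0,\dots,l-1$, and the $q$ labels at each check node are
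  $0,\dots,r-1$.  Setting $s=\lfloor lry\rfloor$ shows that they attain equality
  in \eqref{eqn:rearrange}, so $\Prob(p_X\ge p_Y,\,q_Y\ge q_Z)=\tau_{l,r}$.
  Lemma~\ref{lem:lift} with $Q=r-1$ now gives a connected refinement with at
  most $(r+1)^L$ slots and
  \begin{align}
    \label{eqn:rate}
    \tau\le\tau_{l,r}+(r+4)/L .
  \end{align}
  Finally, $\tau_{l,r}\to1/6$ as $l,r\to\infty$.
\end{IEEEproof}

For a protograph, a linear program takes the place of the rearrangement
inequality.  Given an edge type $j$, let $\sigma$ range over the orderings of
the sockets of its variable node type, and $\omega$ over those of its check node
type.  Define
\begin{align*}
  c_j(\sigma,\omega)=\Prob\bigl(Y=j,\;&X\text{ follows $j$ in }\sigma,\\
    &Z\text{ precedes $j$ in }\omega\bigr).
\end{align*}
Call a family of pmfs $z_j(\sigma,\omega)$ \term{consistent} if edge types at
the same variable node type have the same $\sigma$-marginal, and edge types at
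the same check node type have the same $\omega$-marginal.  These are the local
consistency constraints familiar from graph covers~\cite{Vontobel2013}.

\begin{theorem}
  For a protograph ensemble with a simple critical point,
  \begin{align}
    \label{eqn:lp}
    \tau^*=\min_{z\text{ consistent}}\;
      \sum_{j,\sigma,\omega}c_j(\sigma,\omega)\,z_j(\sigma,\omega).
  \end{align}
\end{theorem}
\begin{IEEEproof}
  Each node of a refinement is a copy of a protograph node.  By
  \eqref{eqn:path}, the refined critical path can be sampled as follows.  Draw
  an original critical path $(i,j,k)$, pick a uniform edge lying over $j$ in the
  random graph, and read the refined types of this edge and of the sockets $i$
  and $k$ at its two ends.

  Given a schedule, order the sockets of each node by slot, breaking ties by a
  fixed rule.  Let $z_j$ be the joint law of the orderings at the ends of a
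  uniform edge over $j$.  This family is consistent, since each node has exactly
  one socket over each of its protograph edges.  The sum in \eqref{eqn:lp} is
  the probability of an event that implies $t_X\ge t_Y\ge t_Z$, so it is at most
  $\tau$.

  Conversely, the constraints have integer coefficients, so some minimizer $z$
  is rational.  Split each node type by ordering, according to the marginals of
  $z$.  At a variable node with ordering $\sigma$, give socket $j$ the type
  $(j,\sigma,\omega)$ in proportion $z_j(\omega\,|\,\sigma)$, independently
  across sockets.  At check nodes use $z_j(\sigma\,|\,\omega)$.  Both sides then
  have $D_jz_j(\sigma,\omega)N$ sockets of this type, and we obtain a
  refinement.  Let the labels $p$ and $q$ be the positions of $j$ in $\sigma$
  and $\omega$.  Then $\Prob(p_X\ge p_Y,\,q_Y\ge q_Z)$ equals the minimum in
  \eqref{eqn:lp}, and Lemma~\ref{lem:lift} applies.
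\end{IEEEproof}

\section{Discussion of solution and sweep length}
\label{sec:discussion}
By \eqref{eqn:regular}, the supremum of the speedup is $9$ for degrees $(3,4)$,
$60/7$ for $(3,6)$ and $84/11$ for $(4,8)$.  To come within $\eta$ of the
optimal delay, our construction uses a number of slots exponential in $1/\eta$.
When $l$ divides $r$ this is unavoidable, because every nearly optimal schedule
must contain many nested time scales.

\begin{theorem}
  \label{thm:slots}
  Let $3\le l<r$ with $l$ dividing $r$.  Let $\tau_n^*$ be the infimum of the
  delay over connected refinements of the $(l,r)$-regular ensemble and cyclic
  schedules with at most $n$ slots.  There are constants $C_1,C_2>0$, depending
  only on $l$ and $r$, such that for all $n\ge2$,
  \begin{align*}
    \frac{C_1}{\log n}\le\tau_n^*-\tau_{l,r}\le\frac{C_2}{\log n}.
  \end{align*}
\end{theorem}
\begin{IEEEproof}
  The upper bound follows from \eqref{eqn:rate}.  For the lower bound, number
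  the slots within $\{1,\dots,n\}$ and fix a Tanner graph whose fraction of late
  paths is $\tau_{l,r}+\eta$.  We keep the notation of the proof of
  Theorem~\ref{thm:regular}, which shows that $\eta\ge0$.  It suffices to prove
  $\eta\ge C_1/\log n$.  Implied constants depend only on $l$ and $r$.

  At most a fraction $\eta$ of the paths are late without being descending.  Let
  $h=r/l$ and $\bar p=\lfloor q/h\rfloor$, and call an edge \term{aligned} if
  $p=\bar p$.  The pair $(\bar p,q)$ attains equality in \eqref{eqn:rearrange}.
  The quantity $(q-hp-\frac{h-1}2)^2$ exceeds its value at $p=\bar p$ by at
  least $h$ whenever $p\ne\bar p$.  Since $p$ and $\bar p$ have the same law,
  taking expectations and using \eqref{eqn:descending} gives
  \begin{align*}
    \Prob(p\ne\bar p)\le2\bigl(\Ex[\bar pq]-\Ex[pq]\bigr)\le2(l-1)(r-1)\eta .
  \end{align*}
  For a check node $c$, consider the edges of $c$ and of all check nodes sharing
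  a variable node with $c$.  Call $c$ \term{good} if these edges are all aligned
  and every late path among them is descending.  The degrees are bounded, so all
  but a fraction $O(\eta)$ of the check nodes are good.

  Put $d=r-h\ge2$.  For a check node $c$ with edges
  $e_0\prec\dots\prec e_{r-1}$, define
  \begin{align*}
    G(c)=1+t(e_d)-t(e_0)\in[1,n].
  \end{align*}
  Suppose $c$ is good and $0\le a<d$.  By alignment, $e_a$ is not the last edge
  at its variable node.  Let $e^+$ be that last edge, $c_a$ its check node, and
  $e^-$ the first edge of $c_a$.  Alignment gives $q(e^+)\ge d$.  Neither
  $(e_a,e^+,e^-)$ nor $(e^+,e_a,e_{a+1})$ is descending, so neither is late.
  That is,
  \begin{align*}
    t(e_a)<t(e^-)\le t(e^+)<t(e_{a+1}).
  \end{align*}
  Hence $t(e_{a+1})-t(e_a)\ge G(c_a)$.  Summing over $a$ and comparing
  arithmetic and geometric means,
  \begin{align}
    \label{eqn:scales}
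    \log G(c)\ge\log d+\frac1d\sum_{a<d}\log G(c_a).
  \end{align}

  Suppose that a check node $c'$ and all check nodes sharing a variable node
  with it are good.  Then $h$ edges of $c'$ are last at their variable nodes,
  and the other edges at those nodes all have $q<d$.  So $c'=c_a$ for exactly
  $h(l-1)=d$ pairs $(c,a)$ with $c$ good.  This holds for all but a fraction
  $O(\eta)$ of the check nodes $c'$.  Let $\Lambda$ be the average of $\log G$
  over all check nodes.  Summing \eqref{eqn:scales} over good $c$ gives
  \begin{align*}
    \Lambda\ge\bigl(1-O(\eta)\bigr)\log d+\Lambda-O(\eta)\log n ,
  \end{align*}
  and therefore $\eta\ge C_1/\log n$.
\end{IEEEproof}

We have measured speed in sweeps.  A sweep updates each check-to-variable
message once, which is how iterations are counted in~\cite{VGW2007}.  It does
not charge for refreshing variable-to-check messages, since peeling deletes all
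edges of a recovered node at once.  Nor does it measure latency: by
Theorem~\ref{thm:slots}, a nearly optimal sweep may need very many phases.  Our
constants are limits, taken with the refinement fixed before $N\to\infty$ and
$\epsilon\uparrow\epsilon^*$, so they are not directly comparable with speedups
measured on particular codes.  Finally, the lower bounds on delay concern cyclic
schedules on the BEC.  They do not cover schedules that change order between
sweeps or serve some edge types more often than others.

\appendix
Here we prove Theorem~\ref{thm:sweeps}.  We trap the trajectory
\eqref{eqn:sweep} between two curves on which it reduces to the classical scalar
passage through a tangency~\cite{PM1980}.  Write $\delta=\epsilon^*-\epsilon>0$,
and let $F$ be the nondecreasing map taking $\vx^{(k)}$ to $\vx^{(k+1)}$.
Induction over slots shows that
\begin{align}
  \label{eqn:compare}
  f_i\bigl(\epsilon,[\vx',\vx]_i\bigr)\le x_i'\ \text{ for all $i$}
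  \quad\Longrightarrow\quad F(\vx)\le\vx',
\end{align}
and likewise with both inequalities reversed.

The sequence $\vx^{(k)}$ is nonincreasing, so \eqref{eqn:sweep} gives
$\vf(\epsilon,\vx^{(k)})\le\vx^{(k)}$.  At any point with
$\vf(\epsilon,\vx)\le\vx$, taking $\vx'=\vf(\epsilon,\vx)$ in
\eqref{eqn:compare} gives $F(\vx)\le\vf(\epsilon,\vx)$.  Iterating and using
monotonicity in $\epsilon$,
\begin{align}
  \label{eqn:flood}
  \vx^{(k+m)}\le\vf^{\,m}(\epsilon^*,\vx^{(k)}),
\end{align}
where $\vf^{\,m}$ denotes the $m$th iterate.

Let $J'$ have entries $J'_{ij}=J_{ij}$ if $t_j\ge t_i$ and $0$ otherwise, so
that $\vu\tr J'\vv=\tau$ by \eqref{eqn:delay}.  Fix $\theta>0$ with
$\theta\tau\ne1$.  By C2, the range of $J-I$ is the orthogonal complement of
$\vu$.  We can therefore solve
\begin{align*}
  (J-I)\va&=(\theta\tau-1)\alpha\vv-\theta\alpha J'\vv+\vf_\epsilon,\\
  (J-I)\vb&=(\theta\tau-1)\beta\vv-\theta\beta J'\vv
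    -\tfrac12\vf_{\vx\vx}[\vv,\vv]
\end{align*}
for $\va$ and $\vb$.  Define
\begin{gather*}
  \vxi(s)=\vx^*-s\vv+\delta\va+s^2\vb,\\
  \Delta(s)=\alpha\delta+\beta s^2,\qquad s'=s+\theta\Delta(s).
\end{gather*}
Then $\vxi(s)=\vxi(s')+\theta\Delta\vv+O(\Delta^{3/2})$, where
$\Delta=\Delta(s)$.  Taylor expansion at $(\epsilon^*,\vx^*)$, together with
$J\vv=\vv$, gives
\begin{align}
  &f_i\bigl(\epsilon,[\vxi(s'),\vxi(s)]_i\bigr)-\xi_i(s')\notag\\
  &\quad=\bigl[(J-I)(\delta\va+s^2\vb)+\theta\Delta J'\vv\notag\\
  &\qquad\qquad-\delta\vf_\epsilon
    +\tfrac12s^2\vf_{\vx\vx}[\vv,\vv]\bigr]_i+O(\Delta^{3/2})\notag\\
  &\quad=(\theta\tau-1)\Delta v_i+O(\Delta^{3/2}).
  \label{eqn:barrier}
\end{align}
For every sufficiently small $\zeta>0$ and all $\delta\le\zeta^2$, the following
therefore hold.
\begin{itemize}
\item For $|s|\le\zeta$, the expression \eqref{eqn:barrier} has the sign of
  $\theta\tau-1$ for every $i$, and $s'\le2\zeta$.
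\item For $|s|\le2\zeta$, the point $\vxi(s)$ lies in the unit cube and
  $\nu(\epsilon,\vxi(s))>\kappa$.
\item $\vxi(-\zeta)\ge\vx^*+\zeta\vv/2$, and $\vxi(s)\le\vx^*-\zeta\vv/2$ for
  $\zeta\le s\le2\zeta$.
\end{itemize}

Let $s_0=-\zeta$ and $s_{k+1}=s_k+\theta\Delta(s_k)$, and let $m$ be the first
index with $s_m>\zeta$.  On each interval $[s_k,s_{k+1}]$ with $k<m$, the
function $\Delta$ varies by a factor $1+O(\zeta)$.  Thus, as $\delta\to0$,
\begin{align}
  \label{eqn:passage}
  \bigl(1+O(\zeta)\bigr)m=\int_{-\zeta}^{s_m}\frac{\mathrm{d}s}{\theta\Delta(s)}
    =\frac{\pi+o(1)}{\theta\sqrt{\alpha\beta\delta}} .
\end{align}

Suppose $\theta\tau>1$.  Since $\vx^{(0)}\ge\vxi(s_0)$, the reversed form of
\eqref{eqn:compare} gives $\vx^{(k)}\ge\vxi(s_k)$ for all $k\le m$.  Hence
$S(\epsilon)>m$.

Suppose $\theta\tau<1$.  By C1 and \eqref{eqn:flood}, there is a $k_0$
independent of $\delta$ with $\vx^{(k_0)}\le\vx^*+\zeta\vv/2\le\vxi(s_0)$.  Then
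\eqref{eqn:compare} gives
\begin{align*}
  \vx^{(k_0+m)}\le\vxi(s_m)\le\vx^*-\zeta\vv/2 .
\end{align*}
By C1 and \eqref{eqn:flood} again, the target $\kappa$ is reached within a
further $k_1$ sweeps, with $k_1$ independent of $\delta$.  Hence
$S(\epsilon)\le k_0+m+k_1$.

Combine each bound with \eqref{eqn:passage}.  Letting $\delta\to0$, then
$\zeta\to0$, and finally $\theta\to1/\tau$ from the corresponding side yields
Theorem~\ref{thm:sweeps}.

\end{document}
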